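\documentclass[11pt, fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{ob}{Observation}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Approximating the trace function of a hypergraph\\ in polynomial and quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trace function $T[H,k]$ of a hypergraph $H$ with $m$ edges is the largest number of distinct intersections of the edges with a set of $k$ vertices. We show that it can be approximated within $O(m^{0.603})$ in quasi-polynomial time. The time is polynomial if the VC dimension is bounded, or if $k\ge m^{\gamma}$ for a fixed $\gamma>0$. For VC dimension $D$ the earlier ratio was $m^{1-1/D}$. For edges of polylogarithmic size, our ratio improves to $O(m^{1/2+\epsilon})$. In contrast, assuming the Exponential Time Hypothesis, no polynomial time algorithm has ratio $m^{1-\epsilon}$ on all hypergraphs, for any $\epsilon>0$. The general algorithm rests on an inequality that bounds $T[H,k^{1+x}]$ in terms of $T[H,k]$. We also derive consequences for partial identifying codes in graphs.
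\end{abstract}

\section{Introduction and Summary}

Let $H=(V,E)$ be a hypergraph with $n$ vertices and $m$ distinct edges, given by its incidence matrix. The {\it trace} of an edge $e$ on $S\subseteq V$ is $e\cap S$. We write $t(S)$ for the number of distinct traces on $S$, including the empty trace if it occurs. The {\it trace function}, also called the shatter function or growth function, is
\[
T[H,k]=\max\{t(S): |S|\le k\}.
\]
A set $S$ is {\it shattered} if $t(S)=2^{|S|}$, and the {\it VC dimension} $vc(H)$ is the largest size of a shattered set. An algorithm has {\it ratio} $\rho$ if, given $H$ and $k$, it finds $S$ with $|S|\le k$ and $t(S)\ge T[H,k]/\rho$. Ratio $m$ is trivial.

Logarithms are binary. One can greedily find at most $m-1$ vertices that distinguish all edges, so we assume $2\le k\le m$ and $m\ge 4$. Throughout,
\[
d=\lceil \log m/\log k\rceil .
\]

The Sauer--Shelah Lemma \cite{Sa,She} states that if $vc(H)\le D$, then
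\begin{equation}\label{sauer}
T[H,k]\le \sum_{i=0}^{D}\binom{k}{i}\le k^D+1.
\end{equation}
Bazgan, Foucaud and Sikora \cite{BFS} introduced the problem of approximating $T[H,k]$ under the name {\it Max Partial VC Dimension}. They showed that it has no polynomial time approximation scheme unless P$=$NP, and that $\min\{m,k+1\}$ traces can always be found greedily. Shahrokhi \cite{Sh} proved that
\begin{equation}\label{deg}
T[H,k]\le k\,\check\delta(H)+1,
\end{equation}
where $\check\delta(H)\le m$ is the reduced degeneracy defined in that paper. Hence the greedy solution has ratio $\check\delta(H)$. The guarantees obtained from (\ref{sauer}) and (\ref{deg}) both compare $k+1$ with an upper bound on the optimum. They leave open whether one can find many traces when many exist.

We prove three results on this question. All algorithms and reductions are deterministic.

\begin{enumerate}[(i)]
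\item For every hypergraph, ratio $m^{0.6028}(\log m)^{O(d)}$ is achieved in time $(mn)^{O(d)}$ (Theorem \ref{general}). This gives ratio $O(m^{0.603})$ in quasi-polynomial time for all $k$, and in polynomial time when $k\ge m^{\gamma}$ for a fixed $\gamma>0$.
\item If all edges have size at most $r$, ratio $\sqrt m\,(r\log m)^{O(d)}$ is achieved in time $(mn)^{O(d)}$ (Theorem \ref{sparse}).
\item Assuming the Exponential Time Hypothesis (ETH), no polynomial time algorithm has ratio $m^{1-\epsilon}$ for any $\epsilon>0$ (Theorem \ref{hard}). This holds for $k=\lceil\log m\rceil$, and also for larger $k$, up to $m^{1/\varphi(m)}$ for any computable nondecreasing unbounded $\varphi$.
\end{enumerate}

Thus, under ETH, the best exponent of $m$ in polynomial time is exactly $1$, while in quasi-polynomial time it is below $0.603$. By (iii), ETH also rules out improving Shahrokhi's ratio to $\check\delta(H)^{1-\epsilon}$ in polynomial time. We do not prove that the exponents in (i) and (ii) are optimal.

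The tool behind (i) is Lemma \ref{main}, which extracts $k$ vertices with many traces from a polynomially larger set with many traces. It implies that, for fixed $x\ge0$ and $k\to\infty$,
\begin{equation}\label{growth}
T[H,k^{1+x}]\le T[H,k]^{\,2+x\exp(x)+o(1)}\quad\text{whenever }\log T[H,k]\le k^{o(1)}.
\end{equation}
The closest earlier work is by Alon, Moshkovitz and Solomon \cite{AMS}. They determined, up to polylogarithmic factors, how many traces a hypergraph with polynomially many edges must have on some set containing a given constant fraction of its vertices. In (\ref{growth}) the fraction is polynomially small.

\subsection{Connections to VC dimension}

For $vc(H)\le D$, the greedy solution has ratio $m^{1-1/D}$ \cite{BFS}, and this exponent tends to $1$ as $D$ grows. We obtain ratio $O(m^{0.603})$ in polynomial time for every fixed $D$, which is an improvement for all $D\ge3$.

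Hardness of approximating $vc(H)$ was proved by Manurangsi and Rubinstein \cite{MR} and strengthened by Manurangsi \cite{Ma}. For inputs of size $N$, the latter excludes ratio $o(\log N)$ under randomized Gap-ETH. The shattered sets guaranteed by that reduction have size $o(\log N)$, so the gap it gives for the trace function is $N^{o(1)}$. For (iii) we need a shattered set of nearly the largest possible size. We show that, under ETH, one cannot distinguish $vc(H)\ge(1-\epsilon)\log m$ from $T[H,k]\le m^{\epsilon}$ in polynomial time.

\subsection{Connections to domination theory}

In a graph, a vertex set $S$ gives each vertex $v$ the {\it code} $N[v]\cap S$, where $N[v]$ is the closed neighborhood of $v$. If all codes are nonempty and distinct, $S$ is an {\it identifying code} \cite{KCL}. The partial version, studied in \cite{BFS}, asks for $k$ vertices that produce as many distinct codes as possible. Both (i) and (iii) transfer to this problem.

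\medskip
Section 2 proves the main lemma and (\ref{growth}). Section 3 gives the two algorithms. Section 4 treats bounded VC dimension and proves the lower bound. Section 5 deals with graphs.

We first record two preliminary facts. The first is the down-shifting theorem of Alon \cite{Al} and Frankl \cite{Fr}. Its proof is constructive, and takes polynomial time because each effective shift lowers the total size of the sets.

\begin{theorem}[\cite{Al,Fr}]\label{shift}
Given $X\subseteq V$, one can compute in polynomial time a family $\mathcal D$ of $t(X)$ subsets of $X$ that is closed under taking subsets and has at most $t(S)$ traces on each $S\subseteq X$. In particular, its members have size at most $\log m$.
\end{theorem}

\begin{ob}\label{small}
Let $r\ge1$ and $q=\lfloor k/(2d)\rfloor$. Either $m\le (r\log m)^{6d}$, or
\begin{equation}\label{q}
q\ge k/(4d)\quad\text{and}\quad q/r\ge\sqrt k.
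\end{equation}
If (\ref{q}) holds, a family of at most $m$ sets can shrink by a factor $q/r$ at most $2d$ times and remain nonempty.
\end{ob}
{\bf Proof.} We have $m\le k^d$. This gives the last statement, and also the first alternative when $k<(4r\log m)^2$. Otherwise $d\le\log m$ and $k\ge 2d$, so $q\ge k/(4d)\ge r\sqrt k$. $\Box$

\section{Main lemma}

Put $g(x)=2+x\exp(x)$.

\begin{lm}\label{main}
There is an absolute constant $C$ with the following property. Given $X\subseteq V$, one can find in time $(mn)^{O(d)}$ a set $S\subseteq X$ with $|S|\le k$ such that
\[
\log t(X)\le g(x)\bigl(\log t(S)+Cd\log\log m\bigr)
\]
for every $x\ge0$ with $|X|\le 4k^{1+x}\log m$.
\end{lm}

{\bf Proof.} Put $r=\log m$ and $\lambda=\log k$. The claim is trivial in the first case of Observation \ref{small}, and also if $x>\log m$. So assume (\ref{q}) and $x\le\log m$. Define
\[
a_0=q,\qquad a_i=2^ik\lceil4\log m\rceil\quad(i\ge1),
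\]
and let $s\ge1$ be least with $a_s\ge|X|$. Then $s\le x\lambda+1\le\log^2m+1$.

{\it The algorithm.} Take $\mathcal D$ from Theorem \ref{shift}. We build a rooted tree whose nodes are triples $(F,Y,i)$. Here $F$ is a nonempty subfamily of $\mathcal D$, the set $Y\subseteq X$ has size at most $a_i$, and all members of $F$ agree outside $Y$. We call $i$ the {\it level}. The root is $(\mathcal D,X,s)$, and the leaves are the nodes of level $0$.

At a node with $i\ge1$, let $Y'$ consist of the $a_{i-1}$ vertices of $Y$ of largest degree in $F$, or all of $Y$ if it has fewer vertices. The degrees sum to at most $r|F|$, so every vertex of $Y\setminus Y'$ has degree at most $r|F|/a_{i-1}$. Partition $F$ among the following children, omitting empty families.
\begin{itemize}
\item For $v\in Y\setminus Y'$, let $F_v$ consist of the members whose first vertex in $Y\setminus Y'$, in a fixed order, is $v$. The child is $(F_v,Y\setminus\{v\},i)$. Passing to it is a {\it light step} of level $i$ with label $v$.
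\item The members disjoint from $Y\setminus Y'$ form a family $F'$. The child is $(F',Y',i-1)$.
\end{itemize}
A light step of level $i$ shrinks the family by a factor of at least $a_{i-1}/r\ge q/r$. Hence every path has at most $2d$ light steps. There are at most $m$ nodes at each depth, so the tree has polynomial size.

At each node, cut $Y$ into $\lceil |Y|/q\rceil$ blocks of size at most $q$. A {\it candidate} is a union of at most $2d$ blocks of one node, so it has at most $k$ vertices. Return a candidate $S$ maximizing $t(S)$, and put $b=t(S)$. This takes time $(mn)^{O(d)}$. By Theorem \ref{shift}, $\mathcal D$ has at most $b$ traces on every candidate.

{\it The analysis.} Choose a member of $\mathcal D$ uniformly at random and follow it from the root to a leaf. Let $Z_p$ be the first node of level $p$ on this path, and let $|Z_p|$ be the size of its family. Let $n_i$ be the expected number of light steps of level $i$, and put $N_p=n_1+\dots+n_p\le2d$. The conditional entropy of $Z_0$ given $Z_p$ is
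\[
h_p=\mathbb E\log\bigl(|Z_p|/|Z_0|\bigr).
\]
Since $\log(a_{i-1}/r)\ge\lambda+i-O(\log\log m)$, we have
\begin{equation}\label{low}
h_p\ge\sum_{i=1}^p(\lambda+i)n_i-O(d\log\log m).
\end{equation}

For an upper bound, fix $Z_p$ and count the leaves reached from it by exactly $j$ light steps. Such a leaf is determined by the labels $v_1,\dots,v_j$ and the levels of these steps. Every member of its family contains all the labels. We can therefore specify the leaf by listing
\begin{itemize}
\item the blocks of $Z_p$ containing $v_1,\dots,v_j$, in at most $\lceil a_p/q\rceil^j$ ways;
\item the trace of one member of the leaf on the union of these blocks, in at most $b$ ways;
\item the vertices $v_1,\dots,v_j$ within this trace, in at most $r^j$ ways;
\item the levels, in at most $s^j$ ways.
\end{itemize}
So there are at most $b\,2^{pj}(\log m)^{O(d)}$ such leaves. On the random path, the number $j$ of light steps below $Z_p$ takes at most $2d+1$ values and has mean $N_p$. Thus
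\begin{equation}\label{up}
h_p\le\log b+pN_p+O(d\log\log m).
\end{equation}

Combine (\ref{low}) and (\ref{up}), using $\sum_{i\le p}(p-i)n_i=\sum_{i<p}N_i$. For some $\beta=\log b+O(d\log\log m)$ we obtain
\[
\lambda N_p\le\beta+\sum_{i=1}^{p-1}N_i\qquad(1\le p\le s).
\]
Induction gives $N_p\le(\beta/\lambda)(1+1/\lambda)^{p-1}$. As $s-1\le x\lambda$, it follows that
\[
sN_s=(s-1)N_s+N_s\le x\exp(x)\beta+2d .
\]
The members of a leaf agree outside a single block, so $|Z_0|\le b$. By (\ref{up}) with $p=s$,
\[
\log t(X)=h_s+\mathbb E\log|Z_0|\le2\log b+x\exp(x)\beta+O(d\log\log m),
\]
as required. $\Box$

\medskip
The precise form of (\ref{growth}) follows.

\begin{theorem}\label{grow}
For all $x\ge0$ and $\epsilon>0$ there are $c$ and $k_0$ such that, if $k\ge k_0$ and $\log T[H,k]\le k^{1/c}$, then
\[
T[H,k^{1+x}]\le T[H,k]^{\,g(x)+\epsilon}.
\]
\end{theorem}
{\bf Proof.} Replace $H$ by the hypergraph of its traces on a set attaining $T[H,k^{1+x}]$. Now $m=T[H,k^{1+x}]$, and $T[H,k]$ has not increased. If $m\le k$, then $T[H,k]=m$ and we are done.

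Otherwise take $c>1$. Since $\min\{vc(H),k\}\le\log T[H,k]$, we have $vc(H)\le k^{1/c}$. By (\ref{sauer}), $\log m\le k^{2/c}$ for large $k$. Also $d\le2\log m/\log k$, so $d\log\log m\le(4/c)\log m$. Lemma \ref{main} with $X=V$ gives
\[
\bigl(1-4Cg(x)/c\bigr)\log m\le g(x)\log T[H,k].
\]
It remains to choose $c$ large enough. $\Box$

\section{Applications to approximation}

Lemma \ref{main} lets us work with sets much larger than $k$. The next lemma produces such a set whose traces predict every vertex on most edges. It combines the entropy greedy rule for test sets \cite{BDK} with prediction by majority, as in the halving algorithm \cite{Li}.

\begin{lm}\label{predict}
Given a nonempty $F\subseteq E$ and an integer $K\ge1$, one can compute in polynomial time a set $X\subseteq V$ with $|X|\le K\log m$ and families $F_v\subseteq F$ with $|F_v|\le|F|/K$, for $v\in V$, with the following property. Any two edges of $F\setminus F_v$ that have the same trace on $X$ agree on $v$.
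\end{lm}
{\bf Proof.} Start with $X=\emptyset$. Divide $F$ into classes according to the trace on $X$. A vertex $v$ splits each class into the edges containing $v$ and the rest. Let $F_v$ be the union of the smaller parts, breaking ties arbitrarily. If $|F_v|>|F|/K$ for some $v$, add $v$ to $X$ and repeat.

The binary entropy of $p$ is at least $p$ for $p\le1/2$. So each addition raises the entropy of $e\cap X$, for a uniformly random $e\in F$, by at least $|F_v|/|F|>1/K$. This entropy never exceeds $\log m$. $\Box$

\medskip
Let $x_0=0.6590\ldots$ be the root of $(1-x)\exp(x)=x$ in $(0,1)$, and put $\alpha=1/(1+x_0)<0.6028$.

\begin{theorem}\label{general}
For every hypergraph, ratio $m^{\alpha}(\log m)^{O(d)}$ can be achieved in time $(mn)^{O(d)}$.
\end{theorem}

{\bf Proof.} We explore a tree of edge families with root $E$. At a node $F$, do the following for every integer $K$ with $2k\le K\le4k^2$. Apply Lemma \ref{predict}, run Lemma \ref{main} on the resulting set $X$, and make each nonempty $F_v$ a child of $F$. Finally return the best set found, and let $b$ be its number of traces. The tree has depth at most $d$, and a node has at most $4k^2n$ children. So the time is $(mn)^{O(d)}$.

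Put $\beta=\log b+Cd\log\log m+1$. If $0\le x\le x_0$ and $K=\lceil(2k)^{1+x}\rceil$, then $K\le4k^{1+x}$. By Lemma \ref{main}, the set $X$ computed for this $K$ at any node satisfies
\begin{equation}\label{few}
t(X)\le\tfrac12\,2^{\beta g(x)}.
\end{equation}

Define a continuous function $\psi$ on the real line as follows. Let $\psi(a)=a$ for $a\le2\beta$. Let
\[
\psi(\beta g(x))=\beta\bigl(1+(1+x^2)\exp(x)\bigr)\qquad(0\le x\le x_0),
\]
and let $\psi$ have slope $1+x_0$ beyond $\beta g(x_0)$. Differentiation gives $\psi'(\beta g(x))=1+x$. Hence $\psi$ is increasing and convex.

Fix an optimal set $S$. We claim that if $F$ is a node and $G\subseteq F$ is a nonempty family with distinct traces on $S$, then
\begin{equation}\label{claim}
\log|F|\ge\psi(\log|G|).
\end{equation}
We use induction on $|F|$. Put $a=\log|G|$. If $a\le2\beta$, the claim is just $|F|\ge|G|$.

Otherwise write $\psi'(a)=1+x$, so that $0<x\le x_0$ and $a\ge\beta g(x)$. Take $X$ and the families $F_v$ computed at $F$ for $K=\lceil(2k)^{1+x}\rceil$. Two edges of $F$ outside $\bigcup_{v\in S}F_v$ with the same trace on $X$ have the same trace on $S$. So at most $t(X)$ edges of $G$ lie outside this union, and $t(X)\le|G|/2$ by (\ref{few}). Therefore some $v\in S$ has $|G\cap F_v|\ge|G|/(2k)$. By induction and convexity,
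\begin{align*}
\log|F|&\ge\log|F_v|+(1+x)\log(2k)\\
&\ge\psi\bigl(a-\log(2k)\bigr)+\psi'(a)\log(2k)\ \ge\ \psi(a).
\end{align*}
This proves (\ref{claim}).

Since $\psi'\le1+x_0$, with equality from $\beta g(x_0)$ on, the function $\psi(a)-(1+x_0)(a-\beta)$ attains its minimum at $a=\beta g(x_0)$. Its value there is $\beta\bigl((1-x_0)\exp(x_0)-x_0\bigr)=0$. Applying (\ref{claim}) at the root, with $|G|=T[H,k]$, gives
\[
\log m\ge(1+x_0)\bigl(\log T[H,k]-\beta\bigr).
\]
Thus $T[H,k]\le2^\beta m^\alpha=b\,m^\alpha(\log m)^{O(d)}$. $\Box$

\medskip
For small edges the exponent drops to $1/2$. As in algorithms for densest subgraphs \cite{BCCFV}, we fix a few vertices and examine degrees among the edges containing them. The analysis counts traces in two ways, with reciprocal dependence on a common weight.

\begin{theorem}\label{sparse}
If all edges have size at most $r$, ratio $\sqrt m\,(r\log m)^{O(d)}$ can be achieved in time $(mn)^{O(d)}$.
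\end{theorem}

{\bf Proof.} By Observation \ref{small} we may assume (\ref{q}). For $I\subseteq V$, let $E_I$ be the family of edges containing $I$. For every $I$ with $|I|\le2d$ and $E_I\ne\emptyset$, sort $V$ by nonincreasing degree in $E_I$. Cut this list into blocks $B_1(I),B_2(I),\dots$ of size $q$, the last possibly smaller. If $v\in B_p(I)$ and $p\ge2$, then
\begin{equation}\label{block}
|E_{I\cup\{v\}}|\le\frac{r|E_I|}{(p-1)q}.
\end{equation}
There are at most $m(r+1)^{2d}\le mk^d\le m^3$ sets $I$, and hence at most $m^3n$ blocks. The algorithm tries all unions of at most $2d$ blocks, which may come from different sets $I$, and returns the best. Let $b$ be its number of traces.

Fix an optimal set $S$. Cover it greedily by blocks $C_1,C_2,\dots$, each containing as many uncovered vertices of $S$ as possible. For $v\in S$, let $c(v)\le k$ be the index of the first block covering $v$. The numbers of newly covered vertices do not increase, so $C_i$ covers at most $k/i$ new vertices. By the greedy choice, every block contains at most $k/i$ vertices $v\in S$ with $c(v)\ge i$. With $h=\sum_{i=1}^k1/i=O(\log m)$, summation over $i$ gives
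\begin{equation}\label{weight}
\sum_{v\in S\cap B}c(v)\le kh\qquad\text{for every block }B.
\end{equation}

Assign a sequence to each trace $\tau=e\cap S$ as follows. Start with $I_0=\emptyset$. As long as $\tau\not\subseteq B_1(I_{i-1})$, choose $v_i\in\tau\setminus B_1(I_{i-1})$ and put $I_i=I_{i-1}\cup\{v_i\}$. Every $E_{I_i}$ contains $e$. By (\ref{block}) and Observation \ref{small}, the process stops after $j\le2d$ steps, with $\tau\subseteq B_1(I_j)$. The {\it weight} of $\tau$ is $c(v_1)\cdots c(v_j)$. Fix $j$ and a threshold $\theta>0$. We count the traces whose sequence has length $j$.

{\it Weight at most $\theta$.} The number of sequences in $\{1,\dots,k\}^j$ with product at most $\theta$ is at most $\sum\theta/(c_1\cdots c_j)=\theta h^j$. Given $c(v_1),\dots,c(v_j)$, there are at most $b$ choices for the trace of $e$ on $C_{c(v_1)}\cup\dots\cup C_{c(v_j)}$. That trace contains $v_1,\dots,v_j$, which leaves at most $r^j$ choices for them. Finally, $\tau$ is determined by $e\cap B_1(I_j)$, for which there are at most $b$ choices. So there are at most $\theta b^2(rh)^j$ such traces.

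{\it Weight above $\theta$.} At most $k$ of the blocks $B_p(I)$ meet $S$. Hence (\ref{block}), (\ref{weight}) and (\ref{q}) give
\[
\sum_{v\in S\setminus B_1(I)}c(v)\,|E_{I\cup\{v\}}|\le\frac{rkh^2}{q}|E_I|\le4drh^2|E_I|.
\]
Applying this $j$ times, the sum of $c(v_1)\cdots c(v_j)|E_{I_j}|$ over all possible sequences is at most $m(4drh^2)^j$. A sequence is assigned to at most $|E_{I_j}|$ traces. So there are at most $(m/\theta)(4drh^2)^j$ traces of weight above $\theta$.

Taking $\theta=\sqrt m/b$ and summing over $j$, we get
\[
T[H,k]\le2(2d+1)(4drh^2)^{2d}\,b\sqrt m=b\sqrt m\,(r\log m)^{O(d)}.\quad\Box
\]

\begin{co}\label{times}
Fix $\gamma,\epsilon>0$.
\begin{enumerate}[(i)]
\item Ratio $O(m^{0.603})$ can be achieved in quasi-polynomial time for all $H$ and $k$, and in polynomial time when $k\ge m^\gamma$.
\item For hypergraphs with edges of size $(\log m)^{O(1)}$, the same holds with ratio $O(m^{1/2+\epsilon})$.
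\end{enumerate}
\end{co}
{\bf Proof.} If $k\ge m^\gamma$, then $d$ is bounded, and Theorems \ref{general} and \ref{sparse} apply directly. For arbitrary $k$, fix a large constant $c$. If $k\le(\log m)^c$, try all sets of at most $k$ vertices. Otherwise $d\le2\log m/(c\log\log m)$, and the factors $(\log m)^{O(d)}$ in the two theorems are at most $m^{O(1/c)}$. $\Box$

\begin{rem}
The proof of Theorem \ref{sparse} covers the optimal set by blocks. Lemma \ref{predict} only predicts its vertices, and only within one family $F$. For this reason we do not know whether the exponent $1/2$ can be reached for edges of arbitrary size.
\end{rem}

\section{Applications to VC dimension}

\begin{theorem}\label{vc}
Fix $D$. For hypergraphs with $vc(H)\le D$, ratio $O(m^{0.603})$ can be achieved in polynomial time. If in addition the edges have size $(\log m)^{O(1)}$, the ratio improves to $\sqrt m\,(\log m)^{O(1)}$.
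\end{theorem}
{\bf Proof.} If $k^D\le\sqrt m$, then every set has ratio at most $\sqrt m+1$ by (\ref{sauer}). Otherwise $d\le2D$, and Theorems \ref{general} and \ref{sparse} apply. $\Box$

\medskip
Without a bound on the VC dimension, the polynomial running time cannot be kept, assuming ETH.

\begin{theorem}\label{hard}
Assume ETH. Let $0<\epsilon<1/3$, and let $\varphi$ be a computable, nondecreasing, unbounded function with positive integer values. No polynomial time algorithm distinguishes between the following two cases for a hypergraph $H$ with $m$ edges:
\begin{enumerate}[(a)]
\item $vc(H)\ge(1-\epsilon)\log m$;
\item $T[H,k]\le m^\epsilon$ for all $k\le m^{1/\varphi(m)}$.
\end{enumerate}
Consequently, no polynomial time algorithm has ratio $m^{1-3\epsilon}$. This remains true if $k$ is any prescribed polynomial time computable function of $m$ with $\log m\le k\le m^{1/\varphi(m)}$ for large $m$.
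\end{theorem}

The proof uses three known results. A {\it projection game} consists of a biregular bipartite multigraph with sides $L,U$ and edge set $\Gamma$, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each $f\in\Gamma$. A labeling $\sigma:L\cup U\to\Sigma$ satisfies $f=(v,u)$ if $\pi_f(\sigma(v))=\sigma(u)$. The {\it value} of the game is the largest fraction of edges satisfied by a labeling.

\begin{enumerate}[(A)]
\item Assume ETH and fix $\delta>0$. No algorithm distinguishes games of value $1$ from games of value at most $\delta$ in time $\Phi(|\Gamma|)|\Sigma|^{O(1)}$, for any computable $\Phi$.

This is the Parameterized Inapproximability Hypothesis, proved under ETH by Guruswami, Lin, Ren, Sun and Wu \cite{GLRSW}. Their statement concerns binary constraint systems with some constant gap. The form above follows by the usual degree reduction \cite{Di}, passage to the constraint--variable game, and parallel repetition \cite{Rao}. The gap in each step is independent of the alphabet. We use ETH only through (A).

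\item For every $\eta>0$ there are $J$ and $\gamma>0$ with the following property. For all large $\omega$ there are polynomial time computable maps $\chi_1,\dots,\chi_J:\{0,1\}^\omega\to\{0,1\}^{\omega'}$, with $\gamma\omega\le\omega'\le\omega$, such that every set $W$ of at least $2^{\eta\omega}$ strings has $|\chi_j(W)|\ge2^{0.9\omega'}$ for some $j$. This is the constant-seed condenser of Raz \cite{Raz}, applied to the uniform distribution on $W$; see also \cite{BKSSW,Zu}.

\item From $\omega'$ random bits one can efficiently generate $M$ bits such that every nonempty parity has bias at most $M2^{-\lfloor\omega'/2\rfloor}$ \cite{AGHP}. By Fourier expansion, any $\rho$ independent linear equations over $\mathbb F_2$ then hold together with probability at most $2^{-\rho}+M2^{-\lfloor\omega'/2\rfloor}$.
\end{enumerate}

We first build hash functions with a small range, very few of which realize any prescribed large set of collisions. Condensers are used for a similar purpose in \cite{Zu}.

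\begin{lm}\label{hash}
For every $\eta\in(0,1)$ there are integers $R,c$ with the following property. Given a nonempty finite set $\Omega$ and integers $p\ge1$ and $\omega\ge c(p+\log|\Omega|)$, one can construct in time $2^{O(\omega)}$ a set $Q$ with $|Q|^p\le2^{\eta\omega}$ and functions $h_w:\Omega\to Q$, for $w\in\{0,1\}^\omega$. For any disjoint $Y_1,\dots,Y_p\subseteq\Omega$ of total size at least $Rp$, at most $2^{\eta\omega}$ strings $w$ make $h_w$ constant on every $Y_i$.
\end{lm}
{\bf Proof.} Take $J$, $\omega'$ and the maps $\chi_j$ from (B). Put $\ell=\lfloor\eta\omega/(Jp)\rfloor$ and $R=1+\lceil2J/\eta\rceil$. If $c$ is large, then $\ell\ge\eta\omega/(2Jp)$ and $\ell|\Omega|\le2^{\omega'/5}$. By (C), a seed $y\in\{0,1\}^{\omega'}$ defines a function $\xi_y:\Omega\to\{0,1\}^\ell$ whose $\ell|\Omega|$ bits have bias at most $2^{-\omega'/4}$ for random $y$. Let $Q=\{0,1\}^{J\ell}$ and
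\[
h_w=(\xi_{\chi_1(w)},\dots,\xi_{\chi_J(w)}).
\]
Requiring $\xi_y$ to be constant on every $Y_i$ imposes at least $(R-1)p\ell\ge\omega\ge\omega'$ independent linear equations. So at most $1+2^{3\omega'/4}<2^{0.9\omega'}$ seeds $y$ have this property. If $h_w$ is constant on every $Y_i$, then every $\chi_j(w)$ is such a seed. Now apply (B). $\Box$

\medskip
In the reduction below, one string selects both a test and a subset of the intended shattered set. This idea comes from \cite{MR}, and deleting incidences from a complete bipartite graph to create a shattered set is the method of \cite{Ma}. Lemma \ref{hash} is what brings the gap close to $m$.

\medskip
\noindent{\bf Proof of Theorem \ref{hard}.} Put $\eta=\epsilon/4$, take $R,c$ from Lemma \ref{hash}, and consider a game as in (A) with $\delta=\eta^2/(5R)$. Let $\Omega=U\times\Sigma$ and $p=|U|$. Choose a multiple $\omega$ of $|L|$ such that $\omega\ge c(p+\log|\Omega|)$, $3\omega|\Sigma|\le2^{\eta\omega}$, and
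\begin{equation}\label{patterns}
(k|\Gamma|+1)^{Rp}\le2^{\eta\omega}\qquad\text{for all }k\le2^{2\omega/\varphi(2^\omega)}.
\end{equation}
We can take $\omega\le O(\log|\Sigma|)+\Phi(|\Gamma|)$, where $\Phi$ is computable and the implied constant depends only on $\epsilon$. Assign to each $i\in\{1,\dots,\omega\}$ a vertex $v_i\in L$, using all vertices of $L$ equally often.

The {\it main vertices} of $H$ are the pairs $(i,a)$ with $1\le i\le\omega$ and $a\in\Sigma$. For each $w\in\{0,1\}^\omega$ and $z\in Q^U$ there is an edge $e_{w,z}$. It contains $(i,a)$ exactly when
\[
w_i=1\quad\text{and}\quad h_w(u,\pi_f(a))=z_u\ \text{ for every }f=(v_i,u)\in\Gamma.
\]
Each edge also has a private vertex, so that the edges are distinct. Thus $2^\omega\le m\le2^{(1+\eta)\omega}$. The construction takes time $2^{O(\omega)}$, which has the form excluded in (A). It remains to show that the two kinds of games lead to cases (a) and (b).

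Suppose a labeling $\sigma$ satisfies the whole game. Let $S$ consist of the $\omega$ vertices $(i,\sigma(v_i))$. Given $w$, put $z_u=h_w(u,\sigma(u))$. Then $e_{w,z}$ contains $(i,\sigma(v_i))$ if and only if $w_i=1$. So $S$ is shattered, and $vc(H)\ge\omega\ge(1-\epsilon)\log m$.

Now suppose the value is at most $\delta$. Let $k\le m^{1/\varphi(m)}$, so that (\ref{patterns}) applies, and let $S$ be a set of at most $k$ main vertices. Put
\[
P=\{(u,\pi_f(a)):(i,a)\in S,\ f=(v_i,u)\in\Gamma\}.
\]
Then $|P|\le k|\Gamma|$, so $P$ has at most $2^{\eta\omega}$ subsets of size at most $Rp$. Define the {\it pattern} of $e_{w,z}$ to be
\[
Y=\{(u,a)\in P:h_w(u,a)=z_u\},
\]
and write $Y_u=Y\cap(\{u\}\times\Sigma)$.

{\it Patterns of size at least $Rp$.} The function $h_w$ is constant on each $Y_u$. Apply Lemma \ref{hash} to every subset of $P$ of size $Rp$, partitioned by first coordinate. It follows that at most $2^{2\eta\omega}$ strings $w$ occur in edges with such patterns. Hence there are at most $2^{3\eta\omega}$ of these edges.

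{\it Patterns of size less than $Rp$.} Fix such a pattern $Y$. Call $v\in L$ {\it supported} if some label $a$ has $(u,\pi_f(a))\in Y$ for all $f=(v,u)\in\Gamma$. We claim that at most $\eta|L|$ vertices are supported.

Suppose not. At most an $\eta/2$ fraction of $U$ has $|Y_u|>2R/\eta$. By biregularity, at least an $\eta/2$ fraction of $\Gamma$ joins a supported vertex to a vertex $u$ with $|Y_u|\le2R/\eta$. Give each supported vertex a label witnessing its support, and label each $u$ with $Y_u\ne\emptyset$ by a random member of $Y_u$. The expected satisfied fraction is at least $\eta^2/(4R)>\delta$, a contradiction.

The trace on $S$ of an edge $e_{w,z}$ with pattern $Y$ is determined by the bits $w_i$ for which $v_i$ is supported. There are at most $\eta\omega$ such bits. So all patterns of size less than $Rp$ together give at most $2^{2\eta\omega}$ traces.

Finally, adding up to $k\le2^{\eta\omega}$ private vertices creates at most $k$ further traces. Therefore
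\[
T[H,k]\le3\cdot2^{3\eta\omega}\le2^{4\eta\omega}\le m^\epsilon .
\]

For the last assertions, note that (a) implies $T[H,k]\ge m^{1-\epsilon}$ when $k\ge\log m$. An algorithm of ratio $m^{1-3\epsilon}$ would then find at least $m^{2\epsilon}$ traces, and so distinguish the cases. The choice $\varphi(m)=\lceil\log\log m\rceil$ allows $k=\lceil\log m\rceil$. $\Box$

\section{Applications to domination theory}

\begin{co}\label{graphs}
Consider the problem of choosing $k$ vertices of an $N$-vertex graph so as to maximize the number of distinct codes.
\begin{enumerate}[(i)]
\item Ratio $O(N^{0.603})$ can be achieved in quasi-polynomial time.
\item The same ratio can be achieved in polynomial time on every class of graphs whose closed neighborhood hypergraphs have bounded VC dimension.
\item Assuming ETH, no polynomial time algorithm has ratio $N^{1-\epsilon}$ for any $\epsilon>0$, even on bipartite graphs.
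\end{enumerate}
\end{co}
{\bf Proof.} The codes are the traces of the closed neighborhood hypergraph, which has at most $N$ edges. So (i) and (ii) follow from Corollary \ref{times} and Theorem \ref{vc}.

For (iii), assume $\epsilon<1$ and use the construction of Theorem \ref{hard} with $\epsilon'=\epsilon/3$ in place of $\epsilon$, and with $k=\lceil\log m\rceil$. Form the bipartite incidence graph between the main vertices and the edges of $H$. There are $\omega|\Sigma|\le m^{\epsilon'}$ main vertices, so $m\le N\le2m$.

In case (a), the shattered set gives at least $m^{1-\epsilon'}$ codes. In case (b), let $S$ be any set of $k$ vertices of the graph. The code of an edge of $H$ that is not in $S$ is its trace on the main vertices in $S$. There are at most $k+\omega|\Sigma|$ other vertices in the graph. So for large $m$ there are at most $3m^{\epsilon'}$ codes. The gap $m^{1-2\epsilon'}/3$ exceeds $N^{1-\epsilon}$ for large $m$. $\Box$

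\begin{rem}
Part (ii) covers unit disk graphs, permutation graphs and chordal bipartite graphs. Their VC dimension is at most $3$, and the ratio obtained for them in \cite{BFS} is $N^{2/3}$.
\end{rem}

\end{document}
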